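\documentclass[10pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\plim}{plim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fssd}{\widehat{\mathrm{FSSD}^2}}
\newcommand{\lks}{\widehat{S_l^2}}

\title{A Short Proof of the Efficiency of the\\ Finite Set Stein Discrepancy Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the efficiency theorem of Jitkrittum, Xu, Szab\'o,
Fukumizu and Gretton: against a Gaussian mean shift, the Finite Set Stein
Discrepancy test with one well-placed feature has more than twice the
approximate Bahadur slope of the linear-time kernel Stein test, whatever
bandwidth the latter uses. We never compute the slope of the kernel Stein test.
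Integration by parts and the Cauchy--Schwarz inequality bound it for all
bandwidths at once, and the comparison then reduces to $e^t\ge et$. The same
argument covers a class of translation-invariant kernels, and gives a constant
within one percent of the best possible.
\end{abstract}

\section{Introduction}

A goodness-of-fit test uses a sample from an unknown density $q$ to decide
between $H_0\colon p=q$ and $H_1\colon p\ne q$, where $p$ is a given model.
Tests built on the kernel Stein discrepancy \cite{CSG,LLJ} need $p$ only up to
normalization, but take time quadratic in the sample size. Two linear-time
alternatives are the linear-time kernel Stein (LKS) test of \cite{LLJ}, which
averages over disjoint pairs of observations, and the Finite Set Stein
Discrepancy (FSSD) test of \cite{JXSFG}, which evaluates a witness function at a
few locations.

The main result of \cite{JXSFG}, Theorem~7 there, compares these two tests for
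$p=\N(0,1)$ and $q=\N(\mu,1)$. For each $\mu\neq0$, it provides a location at
which the FSSD test with unit bandwidth has approximate Bahadur efficiency above
$2$ relative to the LKS test, for every Gaussian LKS bandwidth $\kappa^2$. The
proof has three stages. The slopes are derived from the limit theory of
U-statistics and Gleser's results on tail classes \cite{Gleser}. The LKS slope
is then evaluated through two double Gaussian integrals, differentiated in
$\kappa^2$, and shown to increase to $\mu^4/2$. Finally, the resulting bound on
the efficiency is shown to be convex in $\mu>0$, by a case analysis of a
polynomial of degree eight, and its minimum is found to be about $2.00855$. The
method was later adapted to tests on the circle \cite{XM}. We know of no other
proof of the theorem.

Our first contribution, in Section~\ref{sec:bound}, replaces the second stage by
one application of the Cauchy--Schwarz inequality, in which no integral
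involving the LKS kernel is evaluated. The ingredients are known. One is the
expression of the kernel Stein discrepancy through a difference of scores
\cite[Theorem 3.6]{LLJ}. The other is the Cram\'er--Rao device of bounding a
variance from below by integration by parts, as in \cite{Cacoullos}. Our
observation is that, under a mean shift, both produce the same kernel average,
which therefore cancels. A related cancellation, asymptotic and for large
bandwidths, was obtained by Taylor expansion for a linear-time two-sample test
in \cite{RRPSW}.

Our second contribution, in Section~\ref{sec:eff}, removes the minimization over
$\mu$. At the location $v=7\mu/3$, the bound on the efficiency is a constant
times two factors of the form $e^t/t$, each at least $e$. As for the first
stage, the theorem concerns one location in one dimension, where the ordinary
central limit theorem suffices. No result of \cite{JXSFG} is assumed.

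\section{Linear-Time Kernel Stein Tests}
\label{sec:tests}

Throughout, $p=\N(0,1)$ and $q=\N(\mu,1)$, so that $H_0$ reads $\mu=0$. The
sample $x_1,\dots,x_n$ is i.i.d.\ from $q$, with $n$ even. Under $\E_q$, the
variables $x$ and $y$ are independent with density $q$, and likewise for $\E_p$.
The Stein operator of $p$ is $(Tf)(x):=f'(x)-xf(x)$. A subscript on $T$ names
the variable on which it acts.

\paragraph{Linear-Time Kernel Stein (LKS) Test}
Call a kernel $\ell(x,y)=\psi(x-y)$ \emph{admissible} if $\psi$ is positive and
$C^2$, with $\psi,\psi',\psi''$ bounded. The Gaussian kernel
$\psi(t)=e^{-t^2/(2\kappa^2)}$ is admissible for every $\kappa^2>0$, as are the
inverse multiquadric kernels. The LKS test rejects for large values of
$\sqrt n\,\lks$, where
\[
\lks:=\frac2n\sum_{i=1}^{n/2}h(x_{2i-1},x_{2i}),\qquad
h:=T_xT_y\ell
 =xy\,\ell-x\,\partial_y\ell-y\,\partial_x\ell+\partial_x\partial_y\ell .
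\]

\paragraph{Finite Set Stein Discrepancy (FSSD) Test}
Take one test location $v\in\mathbb R$, and the Gaussian kernel
$k(x,v)=e^{-(x-v)^2/2}$ of bandwidth $\sigma_k^2=1$. The FSSD test rejects for
large values of $n\fssd$, where
\[
\fssd:=\frac1{n(n-1)}\sum_{i\ne j}\xi(x_i)\xi(x_j),\qquad
\xi(x):=T_xk(x,v)=(v-2x)\,k(x,v).
\]
Both $h$ and $\xi$ grow at most polynomially, so all their Gaussian moments are
finite.

\section{New Argument: Cancelling the Kernel}
\label{sec:bound}

Each test will be judged by its mean under $q$, relative to its standard
deviation under $p$.

\paragraph{Key Idea}
Let $u,f$ be $C^1$ functions which, along with their derivatives, grow at most
polynomially. Since $q'(x)=(\mu-x)q(x)$, integrating $(ufq)'$ over $\mathbb R$
gives Stein's identity in the form
\begin{equation}
\E_q[u\,Tf]=-\E_q[(u'+\mu u)f].
\label{eq:stein}
\end{equation}
The choice $u=1$ gives the mean of $h$ under $q$. The choice $u(x)=x$ gives its
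covariance with $xy$ under $p$. Both are multiples of the average of $\ell$, and
this average does not change when $x$ and $y$ are shifted together.

\begin{prop}[Moments of the LKS kernel]
\label{prop:lks}
For any admissible kernel, $\E_ph=0$, and for $\mu\ne0$,
\[
0<\E_qh\le\mu^2\sqrt{\E_ph^2}.
\]
\end{prop}

\begin{proof}
The law of $x-y$ does not depend on $\mu$, so $m:=\E_p\ell=\E_q\ell>0$. Apply
\eqref{eq:stein} to $h=T_xT_y\ell$, first in $x$ and then in $y$. Doing so with
$u=1$, and again with $u(x)=x$ and $\mu=0$, gives
\[
\E_qh=\mu^2m,\qquad \E_p[xy\,h]=m.
\]
In particular $\E_ph=0$. As $\E_p[x^2y^2]=1$, the Cauchy--Schwarz inequality
yields $m\le\sqrt{\E_ph^2}$.
\end{proof}

For the FSSD test we need two one-dimensional integrals, which also appear in
\cite{JXSFG}.

\begin{prop}[Moments of the FSSD feature]
\label{prop:fssd}
For all $\mu,v\in\mathbb R$,
\[
\E_q\xi=-\frac{\mu}{\sqrt2}\,e^{-(v-\mu)^2/4},\qquad
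\E_p\xi^2=\frac{v^2+12}{9\sqrt3}\,e^{-v^2/3}.
\]
In particular, $\E_p\xi=0$.
\end{prop}

\begin{proof}
Completing the square gives
\[
q(x)k(x,v)=\frac{e^{-(v-\mu)^2/4}}{\sqrt2}\,
  \N\big(x\mid\tfrac{v+\mu}2,\tfrac12\big),\qquad
p(x)k(x,v)^2=\frac{e^{-v^2/3}}{\sqrt3}\,
  \N\big(x\mid\tfrac{2v}3,\tfrac13\big).
\]
The first formula follows because $\E_q\xi=-\mu\,\E_qk(x,v)$ by
\eqref{eq:stein}. The second follows because $(v-2x)^2$ has mean $v^2/9+4/3$
under $\N(\frac{2v}3,\frac13)$.
\end{proof}

\section{Bahadur Slopes and Relative Efficiency}
\label{sec:eff}

We now turn these moments into a comparison of the tests. The proofs of the two
theorems below are in the supplement.

\paragraph{Approximate Bahadur Slope}
Suppose that a test rejects for large values of $W_n$, and that under $H_0$ the
statistic $W_n$ has a limit law with continuous distribution function $F$. The
\emph{approximate Bahadur slope} \cite{Bahadur} measures the exponential decay
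of the approximate p-value $1-F(W_n)$:
\[
c:=\plim_{n\to\infty}\,-\frac2n\log\big(1-F(W_n)\big),
\]
where the limit is in probability under $q$. Under $H_0$ the p-value is
asymptotically uniform, so $c=0$. Under $H_1$ we have the following special case
of \cite[Theorems 5 and 6]{JXSFG}, which we prove directly.

\begin{thm}[Slopes of the two tests]
\label{thm:slopes}
For $\mu\ne0$, the statistics $n\fssd$ and $\sqrt n\,\lks$ have slopes
\[
c^{(\mathrm{FSSD})}=\frac{(\E_q\xi)^2}{\E_p\xi^2},\qquad
c^{(\mathrm{LKS})}=\frac{(\E_qh)^2}{2\,\E_ph^2}.
\]
\end{thm}

\paragraph{Approximate Bahadur Efficiency}
The efficiency of the FSSD test relative to the LKS test is
$E_1:=c^{(\mathrm{FSSD})}/c^{(\mathrm{LKS})}$.

\begin{thm}[Efficiency under a Gaussian mean shift]
\label{thm:main}
Let $p=\N(0,1)$ and $q=\N(\mu,1)$ with $\mu\ne0$. Let the FSSD test use
$\sigma_k^2=1$ and the single location $v=7\mu/3$. Then for every admissible LKS
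kernel, and in particular for the Gaussian kernel of any bandwidth $\kappa^2>0$,
\[
E_1\ge\frac{2\sqrt3}{7}\,e^{10/7}>2.
\]
\end{thm}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 7]{JXSFG}. As in that result, the
location depends on $\mu$ but not on the LKS kernel. The constant is about
$2.065$. Section~\ref{sec:constant}, which is not needed for the proof, shows
that no choice of location achieves $2.08$ for all $\mu$ and $\kappa^2$.
\end{remark}

\appendix
\begin{center}
{\Large Supplementary}
\end{center}

\section{Proof of Theorem~\ref{thm:slopes} (Slopes of the Two Tests)}

Let $Z\sim\N(0,1)$. We use the tail estimate $-2\log\mathbb P(Z>t)\sim t^2$ as
$t\to\infty$ (Lemma~\ref{lem:tail}).

\begin{proof}
\textbf{LKS.} The statistic $\lks$ is an average of $n/2$ i.i.d.\ terms. Under
$H_0$ they have mean zero and variance $s^2:=\E_ph^2>0$, by
Proposition~\ref{prop:lks}. Hence $\sqrt n\,\lks\xrightarrow{d}\sqrt2\,sZ$, and
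$-2\log(1-F(t))\sim t^2/(2s^2)$ as $t\to\infty$. Under $H_1$, the law of large
numbers gives $\lks\to\E_qh>0$. Substituting $t=\sqrt n\,\lks$ and dividing by
$n$ gives the slope.

\textbf{FSSD.} Put $\omega:=\E_p\xi^2>0$, and write
\[
(n-1)\fssd=\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi(x_i)\Big)^2
 -\frac1n\sum_{i=1}^n\xi(x_i)^2 .
\]
Since $\E_p\xi=0$, under $H_0$ we get $n\fssd\xrightarrow{d}\omega(Z^2-1)$.
Thus, as $t\to\infty$,
\[
-2\log(1-F(t))=-2\log\Big[2\,\mathbb P\big(Z>\sqrt{1+t/\omega}\,\big)\Big]
\sim t/\omega .
\]
Under $H_1$, the law of large numbers gives $\fssd\to(\E_q\xi)^2$, which is
positive by Proposition~\ref{prop:fssd}. Substituting $t=n\fssd$ and dividing by
$n$ gives the slope.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Efficiency)}

\begin{proof}
Theorem~\ref{thm:slopes} and Proposition~\ref{prop:lks} give
$0<c^{(\mathrm{LKS})}\le\mu^4/2$. By Proposition~\ref{prop:fssd}, therefore,
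\begin{equation}
E_1\ge\frac{2\,(\E_q\xi)^2}{\mu^4\,\E_p\xi^2}
 =\frac{9\sqrt3\;e^{v^2/3-(v-\mu)^2/2}}{\mu^2(v^2+12)}.
\label{eq:G}
\end{equation}
Take $v=7\mu/3$, and rescale the two factors of the denominator as
\[
a:=\frac{2\mu^2}{3},\qquad b:=\frac{v^2+12}{21}=\frac{7\mu^2}{27}+\frac47 .
\]
The denominator in \eqref{eq:G} is $63ab/2$, and the exponent is
$25\mu^2/27=a+b-4/7$. Since $e^t\ge et$,
\[
E_1\ge\frac{2\sqrt3}{7}\,e^{-4/7}\cdot\frac{e^a}{a}\cdot\frac{e^b}{b}
 \ge\frac{2\sqrt3}{7}\,e^{10/7}.
\]
This exceeds $2$, because $e^{3/7}>1+\frac37+\frac9{98}>1.5$, and so
$\sqrt3\cdot e\cdot e^{3/7}>1.73\cdot2.7\cdot1.5>7$.
\end{proof}

\section{More on the Constant}
\label{sec:constant}

Write $G(\mu,v)$ for the right side of \eqref{eq:G}. For the Gaussian LKS kernel
with $\kappa\ge1$, we have $|h|\le(1+|x|)(1+|y|)$, and $h\to xy$ pointwise as
$\kappa\to\infty$. Dominated convergence gives $c^{(\mathrm{LKS})}\to\mu^4/2$,
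so $\inf_{\kappa}E_1=G(\mu,v)$ for every $v$. At $\mu=9/7$,
\[
\partial_v\log G=\frac97-\frac v3-\frac{2v}{v^2+12}
 =\frac{(3-v)(7v^2-6v+108)}{21(v^2+12)},
\]
which has the sign of $3-v$. For this shift, then,
\[
\sup_v\inf_\kappa E_1=G(9/7,3)=\frac{7\sqrt3}{27}\,e^{75/49}\approx2.075 .
\]

\section{Known Results}

Apart from the law of large numbers, the central limit theorem, and the Slutsky
and continuous mapping theorems, the proofs use only the following standard
estimate.

\begin{lem}[\cite{Gordon}]
\label{lem:tail}
Let $Z$ have the standard normal density $p$. For $t>0$,
\[
\frac{t}{1+t^2}\,p(t)\le\mathbb P(Z>t)\le\frac1t\,p(t).
\]
In particular, $-2\log\mathbb P(Z>t)\sim t^2$ as $t\to\infty$.
\end{lem}

\end{document}
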